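# Minimax Regret Treatment Choice between Pooling and Separation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A planner assigns one of two treatments after an experiment and observes a discrete covariate whose effect on mean outcomes is at most $\kappa$. Stoye (2012) showed that minimax regret is achieved by pooling the data if $\kappa$ is small and by separating the covariate cells if $\kappa$ is large. The range in between was left open. I first replace the sufficient condition for pooling by a necessary and sufficient one, for every sample size and every finitely supported covariate. I do the same for separation in the Gaussian experiment.

I then solve the entire intermediate range for the Gaussian experiment with two equally large groups. The minimax regret rule is unique and nonrandomized. It combines the pooled estimate with an explicit transformation of the contrast between groups, which is nonlinear at all but one value of $\kappa$. A rule of the same form is exactly optimal with binary outcomes in all sufficiently large finite samples.

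**Keywords:** Minimax regret, treatment choice, covariates, shrinkage, least favorable priors.

## 1 Introduction

Manski (2004) asked how finely a planner who minimizes maximum regret should condition treatment on covariates. Without restrictions across covariate values, the answer is to condition on everything (Stoye (2009)). Stoye (2012) bounded the covariate's effect by a constant $\kappa$ and proved that ignoring the covariate is exactly optimal if $\kappa\le 2R_0$, where $R_0$ is the value of the problem without covariates. He also showed that complete separation is optimal for large $\kappa$.

Two questions remain. Where exactly does each extreme rule cease to be optimal, and what replaces it? I answer the first question for every finitely supported covariate: for pooling in both of Stoye's experiments, and for separation in the Gaussian one. I answer the second for his leading example, a binary covariate, when the two groups are equally large.

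The closest subsequent work is Ishihara and Kurisu (2024). They note that the minimax regret rule is unknown for moderate heterogeneity and propose linear shrinkage rules that minimize an upper bound on regret. The solution below shows that, in the two-group problem, linear shrinkage is exactly optimal at just one intermediate value of $\kappa$. Ishihara and Kitagawa (2021), Yata (2021), and Montiel Olea, Qiu, and Stoye (2026) study related Gaussian models with restricted parameter spaces. They consider a single treatment decision. Here there is one decision per cell, and the same state of the world must be used against all of them, so their solutions cannot be applied cell by cell.

Section 2 describes the problem and what is known about it. Section 3 gives the exact thresholds, section 4 treats the intermediate range, and section 5 concludes. The text explains the arguments informally, and the appendix proves them.

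## 2 Setting the Stage

### 2.1 The Decision Problem

A covariate takes values $x\in\{1,\dots,K\}$, $K\ge2$, with known probabilities $p_x>0$. Treatment $j\in\{0,1\}$ has mean outcome $\mu_{jx}$ in cell $x$, and $\tau_x=\mu_{1x}-\mu_{0x}$. I maintain Stoye's restriction for a known $\kappa>0$.

**Assumption 1.** $|\mu_{jx}-\mu_{jx'}|\le\kappa$ for all $j,x,x'$.

The feasible effect vectors therefore form the set $\Theta=\{\tau:\max_x\tau_x-\min_x\tau_x\le2\kappa\}$, intersected with $[-1,1]^K$ if outcomes are binary. There are two experiments.

- **Binomial experiment.** A simple random sample of $N$ subjects is assigned treatments $T_n$ by independent fair coins. The planner observes covariates $X_n$, treatments, and outcomes $Y_n\in\{0,1\}$. The score $S_n=(2T_n-1)(2Y_n-1)$ has mean $\tau_x$ given $X_n=x$. Let $I_x$ be the total score in cell $x$.
- **Gaussian experiment.** The planner observes independent signals $W_x\sim N(\tau_x,\sigma^2/p_x)$, so the pooled signal $U=\sum_xp_xW_x$ has variance $\sigma^2$. I set $\sigma=1$. For other values, multiply all thresholds and regrets by $\sigma$.

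A rule $\delta$ maps the data into probabilities $\delta_x$ of assigning treatment 1. It is convenient to work with *twice* its regret,
$$L(\delta,\tau)=\sum_xp_x\big(|\tau_x|-\tau_x\,\mathbb E_\tau[2\delta_x-1]\big).$$
A rule achieves minimax regret if it minimizes $\sup_\Theta L$ among all rules.

In the binomial experiment, nothing is lost by using only $(X_n,S_n)$. Every $\tau\in\Theta$ is generated by the feasible state $\mu_{1x}=1-\mu_{0x}=(1+\tau_x)/2$, and in these states $T_n$ is a fair coin independent of $(X_n,S_n)$. Priors on $\Theta$ are understood as priors on these states.

The *pooling rule* assigns everybody according to the sign of $\sum_xI_x$ or of $U$, with even randomization at zero. The *separating rule* assigns cell $x$ according to the sign of $I_x$ or of $W_x$.

### 2.2 Existing Results

Let $\Delta=\sum_xp_x\tau_x$, let $g(\Delta)$ be the expected sign of the pooled statistic, and put $\psi(\Delta)=\Delta g(\Delta)$. In the Gaussian experiment, $g=2\Phi-1$. In the binomial experiment with odd $N$, $g$ is odd, $g(1)=1$, and $g'(\Delta)\propto(1-\Delta^2)^{(N-1)/2}$. An even $N$ gives the same $g$ as $N-1$.

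Without covariates, the pooling rule achieves minimax regret, with value
$$R_0=\tfrac12\max_{\Delta\ge0}\{\Delta-\psi(\Delta)\}.$$
A least favorable prior is uniform on $\pm\Delta^*$, where $\Delta^*$ is the maximizer (Canner (1970), Schlag (2006), Hirano and Porter (2009), Stoye (2009), Tetenov (2012)). In the Gaussian case, $\Delta^*$ is the root $t\approx0.75179$ of $\Phi(-t)=t\phi(t)$, where $\phi$ is the standard normal density. Define
$$\kappa_0=2t\Phi(-t)\approx0.33994,\qquad \kappa_1=\sqrt2\,t\approx1.06319 .$$

Stoye (2012, proposition 3) proves that pooling remains optimal if $\kappa\le2R_0$. He observes that the value exceeds $R_0$ beyond this bound if some covariate event has probability $1/2$. His proposition 6 gives optimality of separation once the unrestricted least favorable prior becomes feasible. For two equal Gaussian cells, these results cover $\kappa\le\kappa_0$ and $\kappa\ge\kappa_1$.

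Like this literature, I use Wald's (1945) game against Nature: a rule is minimax if it is Bayes against a prior concentrated on its own worst states. I also borrow Stoye's distinction between *aligned* states, in which one treatment is best in all cells, and *misaligned* ones.

## 3 Locating the Thresholds

### 3.1 Ignoring the Covariate

The covariate distribution turns out to matter only through its most even split,
$$\eta=\min_{A\subset\{1,\dots,K\}}|2P(X\in A)-1|\in[0,1).$$
For $e\in[0,1]$ let $J(e)=\max_{\Delta\ge0}\{e\Delta-\psi(\Delta)\}$, so that $J(1)=2R_0$. For $e<1$ define
$$\kappa^*(e)=\frac{J(1)-J(e)}{1-e^2}.$$

**Proposition 1.** *Consider the Gaussian experiment, or the binomial experiment with any $N\ge1$.*

*(i) Pooling achieves minimax regret if and only if $\kappa\le\kappa^*(\eta)$. The value is then $R_0$.*

*(ii) The function $\kappa^*$ is nondecreasing, with $\kappa^*(0)=2R_0$ and $\kappa^*(1-)=\Delta^*/2$. It is strictly increasing in the Gaussian experiment and whenever $N\ge3$.*

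*(iii) The "if" statement also holds when binomial treatments are assigned in matched pairs, with a coin toss for the last subject if $N$ is odd. If the design is a choice variable and $\kappa\le\kappa^*(\eta)$, either of these designs combined with pooling is optimal.*

Thus Stoye's bound can be raised whenever the cells admit no even split, except for $N\le2$. The numerical gain is modest: the Gaussian threshold ranges from $0.340$ to $0.376$.

The converse is the more substantial part. It is not enough to show that the regret of pooling exceeds $R_0$. With a continuous covariate this happens too, and yet pooling stays optimal for every $\kappa$ (Stoye (2012, proposition 4)). The proof therefore constructs a better rule. In the Gaussian case, each cell leans slightly toward its own signal. In the binomial case, an observation that casts the deciding vote is slightly discounted outside its own cell.

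### 3.2 Conditioning on the Covariate

**Proposition 2.** *In the Gaussian experiment, let $p_1$ and $p_2$ be the two smallest cell probabilities. Separation achieves minimax regret if and only if*
$$2\kappa\ge t\,(p_1^{-1/2}+p_2^{-1/2}).$$

Sufficiency is Stoye's argument. The converse says that cross-covariate inference pays as soon as Assumption 1 rules out his least favorable prior.

## 4 Solving the Intermediate Case

### 4.1 The Gaussian Experiment

Let $K=2$ and $p_1=p_2=1/2$. Write $\tau=(m+d,\,m-d)$, so that Assumption 1 reads $|d|\le\kappa$. The statistics
$$U=\frac{W_1+W_2}2\sim N(m,1),\qquad V=\frac{W_1-W_2}2\sim N(d,1)$$
are independent. Consider rules of the form
$$\delta_1=1\{U+r(V)>0\},\qquad \delta_2=1\{U-r(V)>0\}.\tag{1}$$
Pooling corresponds to $r=0$ and separation to $r(v)=v$. The solution uses
$$r(v)=\frac1a\operatorname{arsinh}\big(\lambda\sinh(\kappa v)\big).\tag{2}$$
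With $Z$ standard normal, its two constants solve
$$\mathbb E\,\Phi(-a-r(Z))=a\,\mathbb E\,\phi(a+r(Z)),\qquad a\,\mathbb E\,\Phi(-a-r(Z))=\kappa\,\mathbb E\,\Phi(-r(\kappa+Z)).\tag{3}$$
Finally, let $s^\circ\approx0.552$ be the unique root in $(0,1)$ of $s\Phi(-s^2t)=\Phi(-t)$, and put $\kappa^\circ=ts^\circ\sqrt{1+s^{\circ2}}\approx0.474$.

**Proposition 3.** *Let $\kappa_0<\kappa<\kappa_1$.*

*(i) System (3) has exactly one solution with $0<a\le\sqrt2$, $\lambda>0$, and $\operatorname{sgn}(\lambda-1)=\operatorname{sgn}(\kappa-\kappa^\circ)$.*

*(ii) The resulting rule (1)–(2) achieves minimax regret. Up to null sets, it is the only rule that does so. The value is $R(\kappa)=a\,\mathbb E\,\Phi(-a-r(Z))$.*

*(iii) Its worst states are exactly $\tau=\pm(a,a)$ and $\tau=\pm(\kappa,-\kappa)$. A least favorable prior gives probability $w/2$ to each of the former and $(1-w)/2$ to each of the latter, where*
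$$\lambda=\frac{(1-w)\,\kappa e^{-\kappa^2/2}}{w\,ae^{-a^2/2}}.\tag{4}$$

Together with Stoye's results, this solves the problem for every $\kappa$.

Nature mixes a common effect of the most troublesome size with the strongest feasible conflict between the groups. The first equation in (3) selects that size, and the second makes her indifferent. Finding the planner's best response is then easy. The work lies in showing that Nature cannot gain by combining a common effect with a conflict. For moderate $m$, an integration by parts along the decision boundary shows that regret falls as the state leaves either axis of the $(m,d)$ plane. For large $m$, regret is bounded by comparison with linear rules.

For two groups, the shrinkage rules of Ishihara and Kurisu (2024) take the form $\delta_1=1\{U+s_1V\ge0\}$, $\delta_2=1\{U-s_2V\ge0\}$. Since (2) is linear only if $\lambda=1$, uniqueness has the following consequence.

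**Corollary 4.** *For $\kappa\in(\kappa_0,\kappa_1)$, some linear shrinkage rule achieves minimax regret if and only if $\kappa=\kappa^\circ$.*

At $\kappa^\circ$ the optimal slope is $s^\circ$ and the value is $0.194$. Pooling has maximum regret $0.237$ there, and separation has $0.240$.

### 4.2 Returning to Finite Samples

The four maxima in Proposition 3 are nondegenerate. As a result, the structure of the equilibrium holds exactly in large binomial experiments, and it survives small differences in group size.

**Proposition 5.** *Consider binomial experiments with $K=2$, $N\to\infty$, $p_{1,N}\to1/2$, and $\sqrt N\kappa_N\to k\in(\kappa_0,\kappa_1)$. Let $(a,\lambda)$ be the constants of Proposition 3 at $k$.*

*(i) For all sufficiently large $N$, there is a least favorable prior with exactly four support points: an aligned pair $\pm\tau'$ and a misaligned pair $\pm\tau''$ with $\tau''_1-\tau''_2=2\kappa_N$. The minimax regret value, multiplied by $\sqrt N$, tends to $R(k)$.*

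*(ii) If also $p_{1,N}=1/2$, these points are $\pm(a_N,a_N)$ and $\pm(\kappa_N,-\kappa_N)$. Minimax regret is achieved exactly by assigning cells 1 and 2 according to the signs of*
$$\sinh\big((I_1+I_2)\operatorname{artanh}a_N\big)\pm\lambda_N\sinh\big((I_1-I_2)\operatorname{artanh}\kappa_N\big),$$
*with suitable randomization at ties. Here $\sqrt Na_N\to a$ and $\lambda_N\to\lambda$.*

## 5 Conclusion

Ignoring a finitely supported covariate is optimal exactly up to a threshold set by the most even split of its cells. For two equal Gaussian groups, the optimal rule beyond that threshold lies in an explicit two-parameter family until separation takes over.

Two limitations remain. The intermediate range is not solved for more than two cells or for substantially unequal groups. Also, Proposition 5 gives no numerical bound on the required sample size.

## A Proofs

### Preliminaries

**Properties of $J$.** In both experiments, $g$ is concave for $\Delta\ge0$ and $g'$ is log-concave. Hence $1-g$ is log-concave, and $h=g'/(1-g)$ is nondecreasing. From $1-\psi'=(1-g)(1-\Delta h)$, it follows that $\psi'$ increases strictly from 0 to 1 on $[0,\Delta^*]$ and is at least 1 afterwards.

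Thus $J(e)$ is attained at the $\Delta_e\in[0,\Delta^*]$ solving $\psi'(\Delta_e)=e$, and $J'(e)=\Delta_e$. Concavity of $g$ makes $\psi'(\Delta)/\Delta=g(\Delta)/\Delta+g'(\Delta)$ nonincreasing, so $\Delta_e/e$ is nondecreasing. Consequently,
$$\kappa^*(e)=\frac{\int_e^1\Delta_y\,dy}{\int_e^12y\,dy},\qquad \Delta_e\le2e\,\kappa^*(e).\tag{5}$$

**A perturbation principle.** I use the following standard observation (cf. Danskin (1967)). Let $L_\varepsilon(\tau)$ and $\partial_\varepsilon L_\varepsilon(\tau)$ be continuous on $[0,1]\times\Theta$, with $\sup L_0>0$. If $\Theta$ is unbounded, let $L_\varepsilon$ vanish at infinity uniformly in $\varepsilon$. *If $\partial_\varepsilon L_0<0$ at every maximizer of $L_0$, then $\sup L_\varepsilon<\sup L_0$ for small $\varepsilon>0$.*

Indeed, the maximizers form a compact set. Near this set the derivative is uniformly negative for small $\varepsilon$, and elsewhere $L_0$ is bounded away from its maximum.

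### Proposition 1

Part (ii) follows from (5), which expresses $\kappa^*(e)$ as a weighted average of $\Delta_y/(2y)$ over $[e,1]$. This ratio increases strictly if $g$ is strictly concave. For the other parts, note that pooling has
$$L_0(\tau)=\sum_xp_x|\tau_x|-\psi(\Delta).$$

**Step 1: Sufficiency.** In aligned states, $L_0=|\Delta|-\psi(\Delta)\le J(1)$. In a misaligned state, let $p=P(\tau_X>0)$ and $e=2p-1$. The restriction on the range of $\tau$ gives
$$\frac{\mathbb E\tau_X^+}{p}+\frac{\mathbb E\tau_X^-}{1-p}\le2\kappa,$$
which rearranges to $\mathbb E|\tau_X|\le\kappa(1-e^2)+e\Delta$. Therefore
$$L_0\le\kappa(1-e^2)+J(|e|).\tag{6}$$
If $\kappa\le\kappa^*(\eta)$, then $\kappa\le\kappa^*(|e|)$, and the bound is at most $J(1)$. Pooling is Bayes against the uniform prior on $\pm(\Delta^*,\dots,\Delta^*)$, where $L_0=J(1)$. It is therefore minimax.

**Step 2: Above the threshold, all worst states are misaligned.** Let $\kappa>\kappa^*(\eta)$. Since $\kappa^*(\eta)\le\Delta^*/2<1/2$, one can choose $\kappa'$ with $\kappa^*(\eta)<\kappa'\le\min\{\kappa,1/2\}$. Set $\tau_x=\Delta_\eta+\kappa'(1-\eta)$ on an event of probability $(1+\eta)/2$, and $\tau_x=\Delta_\eta-\kappa'(1+\eta)$ elsewhere.

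By (5), the second value is negative. The two values differ by $2\kappa'\le1$, so the state is feasible. It has $L_0=\kappa'(1-\eta^2)+J(\eta)>J(1)$. Hence every maximizer of $L_0$ is misaligned and has $L_0>J(1)$.

**Step 3: Necessity in the Gaussian experiment.** Assign cell $x$ by the sign of $U+\varepsilon(W_x-U)$. As $W_x-U$ is independent of $U$, this statistic has variance $1+O(\varepsilon^2)$. Thus
$$\partial_\varepsilon L_0=-2\phi(\Delta)\sum_xp_x(\tau_x-\Delta)^2,$$
which is negative in misaligned states. The perturbation principle applies.

**Step 4: Necessity in the binomial experiment.** If $N$ is even, discard the last observation, which leaves $L_0$ unchanged. So let $N$ be odd. On the event $S_2+\dots+S_N=0$, pooling sets $2\delta_x-1=S_1$ in every cell. On this event, replace $S_1$ by $(1-\varepsilon)S_1$ in all cells $x\ne X_1$. With $z_x=p_x\tau_x$,
$$\partial_\varepsilon L_0=P(S_2+\dots+S_N=0)\Big(\Delta^2-\sum_xz_x^2\Big).$$
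The probability is positive in misaligned states. It remains to prove that every maximizer $\tau$ of $L_0$ satisfies
$$\Delta^2<\sum_xz_x^2.\tag{7}$$
By symmetry, take $\Delta\ge0$. If some $z_x\ge\Delta$, then (7) holds because at least two of the $z_x$ are nonzero. Assume therefore that $z_x<\Delta$ for all $x$. Then $\Delta>0$, and $A=\{x:\tau_x>0\}$ contains at least two cells. Write $p=P(A)$, $e=2p-1$, $\beta=\max\tau_x$, and $-\alpha=\min\tau_x$.

*(a) The state has two values.* If $0<\tau_x\le\alpha$, reversing the sign of $\tau_x$ is feasible and lowers $|\Delta|$, which raises $L_0$. Hence $\alpha<\beta\le1$.

Lowering a coordinate outside $A$ raises $L_0$ at rate $p_x(1+\psi'(\Delta))$. So $\tau_x=-\alpha$ outside $A$, and $\alpha+\beta=2\kappa$. In particular, $\kappa<1$.

Lowering all coordinates together is feasible, so $\psi'(\Delta)\le e<1$. Raising a coordinate in $A$ therefore raises $L_0$. It follows that $\tau_x=\beta$ on $A$, and $\beta=\Delta+\kappa(1-e)$.

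Since $\Delta\le g(\Delta)\le\psi'(\Delta)\le e$, we have $\beta<1$. Raising all coordinates is thus feasible as well, which forces $\psi'(\Delta)=e$. Hence $\Delta=\Delta_e$ and $e>0$. By (6) and step 2, $\kappa>\kappa^*(e)$. Combining this with (5) and $\beta>\alpha$ yields
$$\kappa e<\Delta<2\kappa e.\tag{8}$$

*(b) No event has probability in $(1-p,p)$.* Otherwise some event has probability $(1+\theta e)/2$ with $0\le\theta<1$. Put $\theta(\beta-\kappa)+\kappa$ on it and $\theta(\beta-\kappa)-\kappa$ elsewhere. This state is feasible and misaligned, and its value of $L_0$ is
$$\ell(\theta)=\kappa+\theta^2e(\Delta-\kappa e)-\psi(\theta\Delta).$$
We have $\ell(1)=L_0(\tau)$. Since $\psi'(\theta\Delta)\ge\theta e$, inequality (8) gives $\ell'(\theta)\le\theta e(\Delta-2\kappa e)<0$ on $(0,1]$. This contradicts maximality.

*(c) Some cells must be large.* Removing a cell from $A$ must reduce its probability to at most $1-p$. Each cell in $A$ thus has mass at least $e$. Then $p\ge2e$, so $e\le1/3$.

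Now remove one cell from $A$ and add the cells outside $A$ one at a time. The probability starts at or below $1-p$ and ends above it. By (b), some cell outside $A$ also has mass at least $e$. Hence $\sum_xz_x^2\ge ep\beta^2+e^2\alpha^2$.

Let $y=\Delta/\kappa-e$, which lies in $(0,e)$ by (8). Then $\beta=\kappa(1+y)$ and $\alpha=\kappa(1-y)$, so
$$\frac{\sum_xz_x^2-\Delta^2}{e\kappa^2}\ge(1+e)\Big(\frac12-y\Big)-y^2\Big(\frac1e-\frac{1+3e}2\Big).$$
The right side decreases strictly in $y\ge0$ and equals $(1-3e)(1-e^2)/2\ge0$ at $y=e$. This proves (7) and completes part (i).

**Step 5: Other designs.** Under the prior of step 1, the scores have the same distribution under every design, and the other data are uninformative. The lower bound $R_0$ therefore always applies. It suffices to show that for $\Delta>0$, pairing makes the expected sign of the total score at least $g(\Delta)$.

Let $\mu_0,\mu_1$ be the population means. Half the score of a pair equals $\pm1$ with probabilities $(\rho\pm\Delta)/2$ and is zero otherwise, where
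$$\rho=\mu_0+\mu_1-2\mu_0\mu_1\le(1+\Delta^2)/2.$$
Two independently randomized subjects give the same form of distribution with $\rho=(1+\Delta^2)/2$.

Put $\theta=\Delta$ for odd $N$ and $\theta=0$ for even $N$. With $n\ge1$ pairs, let $P_i$ be the probability that $n-1$ half-scores sum to $i$. The derivative of the expected sign with respect to $\rho$ is
$$\tfrac n2\big[-(1-\theta)P_1-2\theta P_0+(1+\theta)P_{-1}\big].$$
This is nonpositive, because reflection gives $P_{-1}=P_1\frac{\rho-\Delta}{\rho+\Delta}\le P_1\frac{1-\theta}{1+\theta}$. Part (iii) follows. ∎

### Proposition 2

Let $\sigma_x=p_x^{-1/2}$. Separation has $L_0=2\sum_xp_x|\tau_x|\Phi(-|\tau_x|/\sigma_x)$. If the stated inequality holds, the prior with independent, equally likely values $\tau_x=\pm t\sigma_x$ is feasible. It is concentrated on maximizers of $L_0$, and separation is Bayes against it.

Suppose the inequality fails, and let $\tau$ maximize $L_0$ on $\Theta$. If $\tau_1\tau_2\le0$, then $(|\tau_x|)_x$ lies in the cube $[0,2\kappa]^K\subset\Theta$ and is also a maximizer. Hence $|\tau_x|=\min\{t\sigma_x,2\kappa\}$ for every $x$. But then $|\tau_1-\tau_2|=|\tau_1|+|\tau_2|>2\kappa$, a contradiction.

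So $\tau_1\tau_2>0$ at every maximizer. Assigning cell 1 by the sign of $W_1+\varepsilon W_2$ gives $\partial_\varepsilon L_0=-2p_1\tau_1\tau_2\,\phi(\tau_1/\sigma_1)/\sigma_1<0$ there. The perturbation principle applies. ∎

### Proposition 3

**Step 1: Regret of rule (1).** Let $r$ be smooth and odd, with $r'$ bounded between two positive constants, and let $c=r^{-1}$. Then
$$L(m,d)=\max\{|m|,|d|\}-mG-dH,$$
where
$$G=\mathbb E\big[\operatorname{sgn}U\cdot1\{|U|>|r(V)|\}\big],\qquad H=\mathbb E\big[\operatorname{sgn}V\cdot1\{|V|>|c(U)|\}\big].$$
The function $L$ is even in each argument, so take $m,d\ge0$. The formula is symmetric under exchange of $(m,U,r)$ with $(d,V,c)$. Also, $H\ge0$, and $G$ falls when $|r|$ is increased.

Put $Q(m,d)=\mathbb E\Phi(-m-r(d+Z))$ and $q(m)=Q(m,0)$. Then $1-G=Q(m,d)+Q(m,-d)$. On the axes, $L(m,0)=2mq(m)$ and $L(0,d)=2dQ(0,d)$. For $m\ge d$,
$$L=(m-d)(1-G)+2dQ(m,d).\tag{9}$$
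For the linear rule $r(v)=sv$, with $\omega=\sqrt{1+s^2}$,
$$1-G_s=\Phi\Big(-\frac{m+sd}\omega\Big)+\Phi\Big(-\frac{m-sd}\omega\Big).\tag{10}$$

Let $f=-q'$. The ratio $f(m)/\phi(m)=\mathbb E[e^{-r(Z)^2/2}\cosh(mr(Z))]$ is nondecreasing for $m\ge0$. It follows that
$$(mq)''\le-(2-m^2)f,\qquad q(t)\ge f(t)\Phi(-t)/\phi(t)=tf(t).$$
Thus $L(\cdot,0)$ is strictly concave on $[0,\sqrt2]$, and its maximizer there is at least $t$. This also holds for $r=0$. By symmetry, $L(0,\cdot)$ is strictly concave on $[0,\sqrt2]$ when $r\neq0$.

For the function (2),
$$r'(v)^2=\frac{\kappa^2}{a^2}\Big(1+\frac{\lambda^2-1}{1+\lambda^2\sinh^2(\kappa v)}\Big).$$
On $[0,\infty)$, therefore, $r$ is convex with $r'\le\kappa/a$ if $\lambda\le1$. It is strictly concave with $r'>\kappa/a$ if $\lambda>1$.

**Step 2: Finding the constants.** Call $(a,\lambda)$ *balanced* if

- $\lambda>0$ and $\operatorname{sgn}(\lambda-1)=\operatorname{sgn}(\kappa-\kappa^\circ)$,
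- $a$ maximizes $L(\cdot,0)$ on $[0,\sqrt2]$, and
- $D:=L(0,\kappa)-L(a,0)=0$.

Let $\chi(s)=s\Phi(-s^2t)-\Phi(-t)$. Its first term is strictly log-concave, and $\chi(0)<0$, $\chi(1)=0$, $\chi'(1)=-t\phi(t)<0$. Hence $\chi$ has exactly one root $s^\circ$ in $(0,1)$, where it turns from negative to positive. Evaluation gives $\chi(0.55)<0<\chi(0.555)$, so $0.47<\kappa^\circ<0.48$.

Suppose $\lambda=1$ and $a$ maximizes $L(\cdot,0)$ on $[0,\sqrt2]$. The rule is linear with $s=\kappa/a$, so $a=\min\{t\omega,\sqrt2\}$. The case $a=\sqrt2$ would give $s<1$ and $t\omega<\sqrt2$, which is impossible. Thus $a=t\omega$, $\kappa=ts\omega$, $s<1$, and $D=2t\omega\chi(s)$. In particular, $D$ has the sign of $\kappa-\kappa^\circ$. The same computation shows that $(t\sqrt{1+s^{\circ2}},1)$ is balanced if $\kappa=\kappa^\circ$.

Otherwise, let $\Lambda=[0,1]$ if $\kappa<\kappa^\circ$ and $\Lambda=[1,\bar\lambda]$ if $\kappa>\kappa^\circ$. Choose $\bar\lambda$ so that $D<0$ at $\bar\lambda$ for all $a\in[t,\sqrt2]$. This is possible because, uniformly in $a$, $D\to2\kappa\Phi(-\kappa)-a\le\kappa_0-t<0$ as $\lambda\to\infty$.

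Map $(a,\lambda)\in[t,\sqrt2]\times\Lambda$ to the pair consisting of the maximizer of $L(\cdot,0)$ on $[0,\sqrt2]$ and the projection of $\lambda+D$ onto $\Lambda$. By step 1 this is a continuous self-map, so it has a fixed point by Brouwer's theorem.

The fixed point cannot have $\lambda=\bar\lambda$ or $\lambda=1$, given the signs of $D$ just found. Nor can it have $\lambda=0$, for then $a=t$ and $D=\kappa-\kappa_0>0$. So $\lambda$ is interior to $\Lambda$, and the pair is balanced.

From now on, fix any balanced pair and write $\bar L=L(a,0)=L(0,\kappa)$. Since $q(t)>\Phi(-t)$, we have $\bar L>\kappa_0$.

**Step 3: The prior and the axis $m=0$.** Under the prior defined by (4), the posterior means of $\tau_1$ and $\tau_2$ are positive multiples of $\sinh(aU)\pm\lambda\sinh(\kappa V)$. Rule (1)–(2) is therefore the a.e. unique Bayes rule, and its expected $L$ is $\bar L$.

Separation has $L\le\sqrt2\kappa_0$ everywhere, with strict inequality at $(0,\pm\kappa)$. Hence
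$$\bar L<\sqrt2\kappa_0=2\kappa_1\Phi(-t).\tag{11}$$
Separation is also Bayes against the uniform prior on $\tau\in\{\pm\kappa_1\}^2$. So our rule satisfies $L(\kappa_1,0)+L(0,\kappa_1)\ge2\sqrt2\kappa_0$. As $L(\kappa_1,0)\le\bar L$, inequality (11) gives $L(0,\kappa_1)>\bar L=L(0,\kappa)$. By concavity,
$$L_d(0,\kappa)>0,\qquad L(0,d)<\bar L\quad(0\le d<\kappa).\tag{12}$$

**Step 4: Moving off an axis.** *Let $0<d<m$. Suppose that for some $\gamma>m^2/2$,*
$$\frac u{c(u)}+\Big(1-\frac{d^2}3\Big)c'(u)\ge\gamma\qquad\text{for all }u>0.\tag{13}$$
*Then $L_d(m,d)<0$.*

To prove this, write $c=c(u)$, $F(c)=\sinh(dc)/c$, and
$$\langle y\rangle=4e^{-(m^2+d^2)/2}\int_0^\infty y(u)\,\phi(u)\phi(c(u))\,du .$$
Let $B_1=\langle\sinh(mu)\sinh(dc)\rangle$ and $B_2=\langle\cosh(mu)F(c)\rangle$. Conditioning on $|U|=u$ and differentiating gives $G_d=-B_1$ and $H_d=\langle\cosh(mu)\cosh(dc)\rangle$. Since $d\cosh(dc)\ge F(c)$, we have $dH_d\ge B_2$. Moreover,
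$$\Phi(d-c)-\Phi(-d-c)=2\phi(c)\int_0^de^{-y^2/2}\cosh(yc)\,dy\ge2\phi(c)e^{-d^2/2}F(c),$$
so $H\ge B_2$. Therefore
$$L_d=-mG_d-H-dH_d\le mB_1-2B_2 .$$

Next, $\phi(u)\phi(c)\sinh(mu)F(c)$ vanishes at $u=0$ and at infinity. Integrating its derivative yields
$$mB_2=\Big\langle\sinh(mu)\Big[\Big(\frac uc+c'\Big)\sinh(dc)-c'F'(c)\Big]\Big\rangle .$$
The inequality $y\coth y\le1+y^2/3$ gives $F'(c)\le(d^2/3)\sinh(dc)$. By (13), $mB_2\ge\gamma B_1$. Hence
$$L_d\le-(2-m^2/\gamma)B_2\le-(2-m^2/\gamma)\,d\,\langle1\rangle<0.\tag{14}$$

By symmetry, $L_m<0$ at $0<m<d$ if $v/r(v)+(1-m^2/3)r'(v)\ge\gamma>d^2/2$ for all $v>0$.

If $c$ is convex on $[0,\infty)$ and $d^2<3$, then $c'\ge c/u$. The inequality in (13) then holds with $\gamma=2\sqrt{1-d^2/3}$. The corresponding remark applies to convex $r$.

**Step 5: Nature's best response when $\lambda\le1$.** Here $\kappa<0.48$ and $a>0.75$, so $r'<0.64$.

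For $0<m<d\le\kappa$, convexity of $r$ permits $\gamma=1$ in step 4. Thus $L(m,d)<L(0,d)\le\bar L$.

For $0<d\le m\le1.6$ and $d\le\kappa$, use $\gamma=(1-0.48^2/3)/0.64>1.44>m^2/2$. Thus $L(m,d)<L(m,0)$.

For larger $m$, use $L\le m(1-G)\le m(1-G_{0.64})$. In (10), $\omega<1.19$ and $sd<0.31$, and the right side increases with $sd$. On the axis, for $m\ge\sqrt2$,
$$L(m,0)\le2m\Phi(-m/1.19)\le2\sqrt2\,\Phi(-\sqrt2/1.19)<0.333<\kappa_0 .$$
For $m\ge1.6$ and $d\le\kappa$,
$$L(m,d)\le m\Big[\Phi\Big(-\frac{m+0.31}{1.19}\Big)+\Phi\Big(-\frac{m-0.31}{1.19}\Big)\Big].$$
Since $\phi(y)/\Phi(-y)\ge y$, each of the two terms has logarithmic derivative at most $1/m-(m-0.31)/1.19^2<0$. At $m=1.6$ the bound is below $1.6\,(0.055+0.140)<\kappa_0$.

Together with (12), these bounds show that $a<\sqrt2$ and that $(a,0)$ and $(0,\kappa)$ are the only maximizers with $m,d\ge0$.

**Step 6: Nature's best response when $\lambda>1$.** By (11) and $L(\kappa_1,0)\le\bar L$, we have $q(\kappa_1)<\Phi(-t)<q(t)$. Choose $m_0\in(t,\kappa_1)$ with $q(m_0)=\Phi(-t)$. Write $m_0=t\omega$ and $\omega=\sqrt{1+s^2}$, where $0<s<1$. Then
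$$G(m_0,0)=G_s(m_0,0),\qquad \omega\kappa_0=L(m_0,0)\le\bar L .$$
I claim that
$$G(m,d)\ge G_s(m,d)\qquad(m\ge m_0,\ d\ge0).\tag{15}$$
This is a single-crossing argument of the kind familiar from Karlin (1968). We have
$$G(m,d)=4e^{-(m^2+d^2)/2}\iint_{v>0,\ u>r(v)}\phi(u)\phi(v)\sinh(mu)\cosh(d\cdot v)\,du\,dv .$$
Equality at $(m_0,0)$ forces $r$ to cross the line $u=sv$. By strict concavity it crosses once, from above, at a point $(u_0,v_0)$ with $v_0>0$. Relative to the linear rule, the region of integration loses a subset of $[0,u_0]\times[0,v_0]$ and gains a subset of $[u_0,\infty)\times[v_0,\infty)$.

These two sets have equal mass under the weight $\phi(u)\phi(v)\sinh(m_0u)$. The ratio $\sinh(mu)\cosh(d\cdot v)/\sinh(m_0u)$ is nondecreasing in both $u$ and $v$. This proves (15).

By (15), for $m>m_0$ we have $L(m,0)\le2m\Phi(-m/\omega)<\omega\kappa_0$. So $a\le m_0<\kappa_1$, and $a$ is the unique maximizer on the whole half-axis. Three regions remain. In each, $d\le\kappa$, and I use $\kappa_1^2<6/5$.

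*Region $0<m<d$.* Since $r'>\kappa/\kappa_1$, step 4 applies with $\gamma=0.6\,\kappa/\kappa_1>\kappa^2/2$. Thus $L(m,d)<L(0,d)\le\bar L$.

*Region $0<d\le m\le\sqrt3$.* Since $c$ is convex, step 4 applies with $\gamma=2\sqrt{0.6}>3/2$. Thus $L(m,d)<L(m,0)\le\bar L$.

*Region $m\ge\sqrt3$.* Let $s_0=\kappa/a$ and $M=m+s_0d$. The bound $r'>s_0$ gives $s>s_0$ and $Q(m,d)\le q(M)$. By (15), $q(M)\le\Phi(-M/\omega)$. Substituting this, (10), and (15) into (9) yields
$$L\le(m-d)\,\Phi\Big(-\frac{m-d}\omega\Big)+(m+d)\,\Phi\Big(-\frac M\omega\Big).$$
The first term is at most $\omega\kappa_0/2$. For the second, note that
$$m+d-M\le d(1-d/\kappa_1)\le\kappa_1/4<0.27,\qquad M/\omega\ge\sqrt{3/2}>t.$$
The second term is therefore at most
$$\omega\Big(1+\frac{0.27}{\sqrt3}\Big)\sqrt{3/2}\;\Phi\big(-\sqrt{3/2}\big)<0.16\,\omega<\omega\kappa_0/2 .$$
Hence $L<\omega\kappa_0\le\bar L$.

**Step 7: Conclusion.** For every balanced pair, $L$ is maximized on $\Theta$ exactly at the four support points of the prior. The rule is thus minimax, and the prior is least favorable. Every minimax rule must be Bayes against this prior, which proves uniqueness of the rule.

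The rule determines $a$ as the maximizer of $L(\cdot,0)$, and then $\lambda=ar'(0)/\kappa$. So the balanced pair is unique. Since $0<a<\sqrt2$, it satisfies (3). Conversely, any solution described in (i) is balanced, by the concavity in step 1. ∎

### Proposition 5

Use local coordinates $\tau=(m+d,m-d)/\sqrt N$ and put $k_N=\sqrt N\kappa_N$. Let $\delta^*$, $L$, and $\bar L$ refer to Proposition 3 at $k$.

**Step 1: A restricted game.** At $(a,0)$ we have $L_{mm}<0$ because $a<\sqrt2$, $L_{md}=0$ by evenness, and $L_{dd}<0$ by (14). At $(0,k)$ we have $L_d>0$ by (12), and $L_{mm}<0$ by the symmetric version of (14).

Choose a small closed disc $B$ centered at $(a,0)$ on which the Hessian is negative definite. Choose a small closed square $B'$ centered at $(0,k)$ on which $L_{mm}<0<L_d$. Restrict Nature to the set $C_N$ consisting of $B$, $B'\cap\{d\le k_N\}$, and their negatives.

This set is compact, and feasible for large $N$, and the sample space is finite. So the restricted game has an equilibrium $(\delta^N,\pi_N)$. By averaging, take it invariant under exchange of treatments, and also under exchange of cells if $p_{1,N}=1/2$. Write $L_N(m,d)=\sqrt N\,L(\delta^N,\tau)$.

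**Step 2: Convergence with derivatives.** This step follows the usual asymptotic representation argument (van der Vaart (1998), Hirano and Porter (2009)). Let $U_N=(I_1+I_2)/\sqrt N$, $V_N=(I_1-I_2)/\sqrt N$, and $E_n=3-2X_n$. The likelihood ratio relative to $\tau=0$ is
$$\ell_N(m,d)=\prod_{n=1}^N\Big(1+\frac{S_n(m+E_nd)}{\sqrt N}\Big).$$
Under $\tau=0$, for every *complex* $(m,d)$,
$$\ell_N=e^{mU_N+dV_N-(m^2+d^2)/2}+o_P(1),\qquad \mathbb E|\ell_N|^2\le e^{(|m|+|d|)^2}.$$
Take any subsequence along which $(U_N,V_N,\delta^N)$ converges in law under $\tau=0$, say to $(U,V,\tilde\delta)$, and put $\delta=\mathbb E[\tilde\delta\mid U,V]$. The polynomials $\mathbb E_0[\delta^N\ell_N]$ are locally bounded. By uniform integrability, they converge pointwise to the analytic extension of the Gaussian expectation of $\delta$. By Montel's theorem, they converge locally uniformly together with all derivatives.

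The same reasoning applies to the competing rule $\delta^*(U_N,V_N)$, whose maximum loss over $C_N$ therefore tends to $\bar L$. Hence $\delta$ has loss at most $\bar L$ at the four Gaussian support points. It is then Bayes against the least favorable prior, so $\delta=\delta^*$ a.e.

Consequently $L_N\to L$ locally uniformly along the full sequence, and in $C^2$ on $B$ and $B'$.

**Step 3: Four support points.** For large $N$, $L_N$ has exactly one maximizer on $B$ and exactly one on $B'\cap\{d\le k_N\}$, the latter with $d=k_N$. They converge to $(a,0)$ and $(0,k)$. Denote the corresponding states by $\tau'$ and $\tau''$. Then $\pi_N$ is supported on $\{\pm\tau',\pm\tau''\}$.

The rule $\delta^*$ is Bayes against every subsequential limit of $\pi_N$. To see this, compare $\delta^N$ with the Gaussian Bayes rule for that limit, evaluated at $(U_N,V_N)$. The limiting weights must therefore satisfy (4), so all four points have positive probability for large $N$.

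**Step 4: Removing the restriction.** Let
$$\xi=\sum_xI_x\operatorname{artanh}\tau'_x,\qquad \zeta=\sum_xI_x\operatorname{artanh}\tau''_x .$$
With $N_x$ the cell counts, the likelihood ratios at $\pm\tau'$ are $e^{\pm\xi}\prod_x(1-\tau_x'^2)^{N_x/2}$, and similarly at $\pm\tau''$. Being Bayes, $\delta^N$ assigns cell $x$ by the sign of $\sinh\xi+\lambda_x\sinh\zeta$. By step 3, $|\lambda_x|\le C$ for some $C\ge1$, uniformly over samples and large $N$. Both cells therefore receive treatment 1 when $\xi>C|\zeta|$.

Uniformly over feasible $(m,d)$,
$$\mathbb E\xi=(a+o(1))m+O(1),\qquad \mathbb E\zeta=o(1)\,m+O(1),$$
and both variances are bounded. By Chebyshev's inequality and symmetry, the error probabilities are $O(m^{-2})$ for large $|m|$. Thus there is a fixed $M$ such that $L_N<\bar L/2$ whenever $|m|>M$ and $N$ is large.

On $\{|m|\le M,\ |d|\le k_N\}\setminus C_N$, Proposition 3(iii) and uniform convergence keep $L_N$ below $\bar L$ by a fixed margin. The value of the restricted game tends to $\bar L$. So for large $N$, Nature cannot gain outside $C_N$, and $(\delta^N,\pi_N)$ is an equilibrium of the full game. This proves (i).

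If $p_{1,N}=1/2$, invariance and uniqueness place the maximizers on the axes. Then $\tau'=(a_N,a_N)$ and $\tau''=(\kappa_N,-\kappa_N)$. With $w_N$ the probability of the aligned pair,
$$\lambda_1=-\lambda_2=\lambda_N=\frac{(1-w_N)\,\kappa_N(1-\kappa_N^2)^{N/2}}{w_N\,a_N(1-a_N^2)^{N/2}}\longrightarrow\lambda .$$
This proves (ii). ∎
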